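# Subtree collapse without coupling: A short proof for Markov models on ultrametric trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells with identical lineage barcodes give no evidence of when they diverged. The subtree collapse theorem of Prillo, Ravoor, Yosef and Song makes this precise. Suppose that a continuous-time Markov chain on a countable state space runs down an ultrametric tree. If the observed nodes of a proper subtree share one state and include a leaf, then that subtree can be shrunk to length zero, keeping the tree ultrametric, without lowering the likelihood. The original proof couples the trajectories of the chain on two trees. We prove the theorem in its full generality, including missing data, with one inequality between conditional probabilities. We also shorten the proofs of the same paper's results on conservative maximum parsimony, which concern irreversible characters on trees without non-root unifurcations. There, one formula for the parsimony score replaces the case-by-case exchange arguments.

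## 1 Introduction

A population of dividing cells has a history that can be drawn as a *chronogram*, a rooted tree whose branch lengths measure time. CRISPR/Cas9 lineage tracing records part of this history as heritable edits. If all cells are collected at once, the chronogram is *ultrametric*: its leaves are equally far from the root.

The standard way to fit branch lengths is to maximize the likelihood of a Markov model, computed by conditioning on the states of internal nodes as in Felsenstein [1]. Estimates of zero are a known hazard. For example, Mossel, Roch and Steel [2] showed that, in the symmetric two-state model, optimizing over ancestral sequences can shrink a tree to a star. Parsimony offers another route to ancestral states. For irreversible characters it goes back to Camin and Sokal [3], and Sashittal et al. [4] developed it for CRISPR/Cas9 data under the star homoplasy model.

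The ConvexML method of Prillo et al. [5] combines the two approaches. The one theorem in the main text of [5] shows that collapsing a homogeneous proper subtree never lowers the likelihood, which is why the method is regularized. Its proof, the only earlier one known to us, is a coupling argument. An appendix of [5] then characterizes the ancestral states shared by all most parsimonious reconstructions and shows that their likelihood factorizes.

In this work, we prove the collapse theorem directly from the transition matrices (Appendix A). We also give short proofs of the characterization and the factorization (Appendix B). These theorems are due to Prillo et al., and our contribution is to their proofs. No result of [5] is assumed.

## 2 Methods

### 2.1 A Markov Model on a Chronogram

Let $\mathcal T$ be a finite rooted tree with node set $V$, edge set $E$, leaf set $L$ and root $\rho\notin L$. Let $l\in\mathbb R_{\ge0}^E$ be branch lengths. We write $\mathrm{pa}(v)$ for the parent of $v$, and $l_{uv}$ for the length of the path from $u$ down to $v$.

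**Statistical model:** A continuous-time Markov chain on a countable set $\Sigma$ has stochastic transition matrices $(P_t)_{t\ge0}$ with
$$P_0=I,\qquad P_sP_t=P_{s+t}. \tag{1}$$
(An explosive chain is included by adding an absorbing state.) Given any root distribution $\pi$, the node states $\tilde Z=(\tilde Z_v)_{v\in V}$ have law
$$p_l(\tilde Z=\tilde z)=\pi(\tilde z_\rho)\prod_{(u,v)\in E}P_{l_{uv}}(\tilde z_u,\tilde z_v). \tag{2}$$
We write $\tilde Z_W$ for the restriction to $W\subseteq V$, and $Z=\tilde Z_L$. A state may be a single character or a whole barcode. The CRISPR/Cas9 model is the case in which each site starts in the uncut state $0$ and can jump once, to a positive integer.

**Missing data:** As in [5], unobserved states are summed out. The likelihood of a partial assignment $y:W\to\Sigma$ is therefore $p_l(\tilde Z_W=y)$.

### 2.2 Collapsing a Homogeneous Subtree

**Theorem 1** (Subtree collapse; [5, Theorem 1]). *In the model (2), let $l$ be ultrametric, and let $\mathcal S$ be the subtree consisting of a non-root node and all its descendants. Let $z:L\to\Sigma$ be constant on the leaves of $\mathcal S$, and let $\tilde z:V\to\Sigma$ be an extension of $z$ that is constant on all of $\mathcal S$. Then there are ultrametric branch lengths $l'$ such that:*

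(a) *$l'$ vanishes on every edge of $\mathcal S$;*

(b) $p_l(\tilde Z=\tilde z)\le p_{l'}(\tilde Z=\tilde z)$;

(c) $p_l(Z=z)\le p_{l'}(Z=z)$.

*Proof.* Apply Theorem 2 of Appendix A with $W=V$ and with $W=L$. □

The reason is that, given the state at the parent of $\mathcal S$, all the observations in $\mathcal S$ together are at most as likely as the observation at one of its leaves. The collapsed subtree attains this bound.

## 3 Results

The table shows where each theorem of [5] is proved.

| Result in [5] | Proved here in | Argument |
|---|---|---|
| Theorems 1 and 2 (subtree collapse) | Theorem 2 | Inequality (3) |
| Proposition 2 and Theorem 3 (an optimal reconstruction) | Definition 2 and Proposition 1 | Formula (4) |
| Theorem 4 (conservative reconstruction) | Theorem 3 | The case where (4) is zero |
| Theorem 5 (factorization) | Theorem 4 | Summing out nodes, as in [5] |

**Subtree collapse:** The proof in [5] has three stages. It constructs a process on the collapsed tree by copying jumps from two parts of the original tree. It observes that this process has the correct law. It then checks an inclusion of events for each of the two likelihoods.

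We keep the collapsed lengths $l'$ and the idea of singling out one leaf, both of which come from [5]. Conditioning at the parent of $\mathcal S$, in the manner of [1], replaces all three stages by a single display. No trajectories or joint probability space are needed. The coupling proof was already fairly short, and the gain is the removal of its auxiliary construction.

**Conservative maximum parsimony:** The saving here is larger. In [5], optimality of one reconstruction is proved by examining where an algorithm could first fail. Its description is proved by induction over five cases, and the conservative reconstruction is treated in six cases with three separate exchange arguments. We describe the optimal reconstruction as a greatest lower bound, and compute in one pass the excess score of every other reconstruction.

## 4 Discussion

The collapse theorem uses only the product form (2) and the identities (1). Like the original, it is a weak inequality: it shows that collapsing never hurts, and does not assert that every maximizer is collapsed. It concerns the unpenalized likelihood, so it does not apply once a minimum branch length or pseudocounts are imposed.

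## References

[1] J. Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. *Journal of Molecular Evolution*, 17(6):368–376, 1981.

[2] E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. arXiv:0802.0914, 2008.

[3] J. H. Camin and R. R. Sokal. A method for deducing branching sequences in phylogeny. *Evolution*, 19(3):311–326, 1965.

[4] P. Sashittal, H. Schmidt, M. Chan, and B. J. Raphael. Startle: a star homoplasy approach for CRISPR-Cas9 lineage tracing. *Cell Systems*, 14(12):1113–1121.e9, 2023.

[5] S. Prillo, A. Ravoor, N. Yosef, and Y. S. Song. ConvexML: Scalable and accurate inference of single-cell chronograms from CRISPR/Cas9 lineage tracing data. *bioRxiv*, doi:10.1101/2023.12.03.569785. All numbering and comparisons refer to the version of December 3, 2023. Later versions were not consulted.

[6] D. L. Swofford and W. P. Maddison. Reconstructing ancestral character states under Wagner parsimony. *Mathematical Biosciences*, 87(2):199–229, 1987.

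# Appendix

## A Proof of the Collapse Theorem

We state the theorem for an arbitrary set $W$ of observed nodes, which covers both likelihoods and missing data at once.

**Theorem 2** (Subtree collapse, partial observations). *In the model (2), let $l$ be ultrametric. Let $\mathcal S$ be the subtree rooted at $v\ne\rho$, let $w=\mathrm{pa}(v)$, and let $h$ be the common distance from $w$ to the leaves of $\mathcal S$. Obtain $l'$ from $l$ by giving $(w,v)$ length $h$ and every edge of $\mathcal S$ length $0$. Then $l'$ is ultrametric, and*
$$p_l(\tilde Z_W=y)\le p_{l'}(\tilde Z_W=y)$$
*whenever $W\subseteq V$ contains a leaf of $\mathcal S$ and $y:W\to\Sigma$ is constant on $W\cap\mathcal S$.*

**Note.** Theorem 2 of [5] is recovered by taking $W$ to be its set $V'$ of observed nodes, and then its set $L'$ of observed leaves. Since $l'$ does not depend on the data, the inequality can also be multiplied over independent sites with different missing entries.

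*Proof.* No leaf changes its distance from the root, so $l'$ is ultrametric.

Choose a leaf $u\in W\cap\mathcal S$ and put $a=y_u$. Let $A$ and $B$ be the events that $\tilde Z$ agrees with $y$ on $W\setminus\mathcal S$ and on $W\cap\mathcal S$, respectively. By (2), the states in $\mathcal S$ depend on those outside only through $\tilde Z_w$. Also, the probability $\alpha(b)$ of $A\cap\{\tilde Z_w=b\}$ involves only edges with both ends outside $\mathcal S$, so it is the same under $l$ and $l'$. Summing over the states $b$ with $\alpha(b)>0$ gives
$$p_l(A\cap B)=\sum_b\alpha(b)\,p_l(B\mid \tilde Z_w=b)\;\le\;\sum_b\alpha(b)\,P_h(b,a)=p_{l'}(A\cap B). \tag{3}$$
The inequality holds because $B$ implies $\tilde Z_u=a$, and $u$ lies at distance $h$ below $w$. The last equality holds because under $l'$ every node of $\mathcal S$ has the state of $v$, and $v$ lies at distance $h$ below $w$. □

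## B Parsimony and the Factorized Likelihood

This appendix is independent of Appendix A. As in [5], assume that every non-root internal node has at least two children. Fix leaf states $x:L\to\{-1,0,1,2,\dots\}$ for one character, where $-1$ means missing.

Order the states by
$$0\prec s\prec-1\qquad\text{for every }s>0,$$
with distinct positive states incomparable. Every nonempty set of states has a greatest lower bound. It is $-1$ for the set $\{-1\}$, it is $s$ for $\{s\}$ and $\{s,-1\}$ when $s>0$, and it is $0$ otherwise. The validity conditions of [5] say that the root is uncut and that states can only move up this order.

**Definition 1** (Reconstructions). A *valid reconstruction* is an extension $y$ of $x$ to $V$ with $y_\rho=0$ and $y_u\preceq y_v$ for every $(u,v)\in E$. Its *score* $\mathrm{Par}(y)$ is the number of edges whose ends have different states. A valid reconstruction of least score is a *VMPR* (valid maximum parsimony reconstruction). The *conservative reconstruction* $\tilde x$ assigns to a node its common value in all VMPRs if there is one, and `NONE` otherwise.

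**Definition 2** (Greatest reconstruction). Put $m_\rho=0$. For $v\neq\rho$, let $m_v$ be the greatest lower bound of the leaf states at or below $v$. Let $d(v)$ be the number of children $c$ of $v$ with $m_c=m_v$.

Thus $m$ is valid, and every valid reconstruction $y$ has $y_v\preceq m_v$ for all $v$. At a non-root internal node, $m_v$ is the greatest lower bound of the values at its children. This recursion is Algorithm 1 of [5], so Definition 2 is the description given in [5, Proposition 2]. Placing changes as early as possible in this way is the classical "accelerated transformation" convention [6]. The recursion shows that, for an internal node $v$,

- if $m_v>0$, then $d(v)\ge1$;
- if $m_v=-1$, then every child has value $-1$, so $d(v)\ge2$.

**Proposition 1** (Excess score). *Let $y$ be a valid reconstruction and $D=\{v:y_v\ne m_v\}$. Then*
$$\mathrm{Par}(y)-\mathrm{Par}(m)=\sum_{v\in D}\Big(d(v)-\mathbb 1\{y_v=y_{\mathrm{pa}(v)}\}\Big), \tag{4}$$
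*and every summand is nonnegative. Hence $m$ is a VMPR, and $y$ is a VMPR exactly when every $v\in D$ has $d(v)=1$ and $y_v=y_{\mathrm{pa}(v)}$.*

*Proof.* Each $v\in D$ is a non-root internal node with $y_v\prec m_v$. So $m_v\ne0$, and $d(v)\ge1$.

Replace $y_v$ by $m_v$ at the nodes of $D$ one at a time, treating children before parents. When $v$ is treated, its parent still carries $y_{\mathrm{pa}(v)}$, each child $c$ already carries $m_c$, and
$$y_{\mathrm{pa}(v)}\preceq y_v\prec m_v\preceq m_c.$$
Before the step, $v$ therefore disagrees with all its children, and afterwards it agrees with exactly $d(v)$ of them. Afterwards it also disagrees with its parent, which is a new disagreement exactly when $y_v=y_{\mathrm{pa}(v)}$. The score thus falls by the summand for $v$. □

For a node $v$, let $C(v)$ be the set of ancestors $g$ of $v$, including $v$ itself, with $m_g=m_v$. Since $m$ is monotone, $C(v)$ is a path going up from $v$.

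**Theorem 3** (Conservative reconstruction; [5, Theorem 4]). *An internal node $v$ has $\tilde x_v=$ `NONE` if and only if $m_v>0$ and $d(g)=1$ for all $g\in C(v)$. Every other node has $\tilde x_v=m_v$.*

**Note.** Cases 1–3 of [5, Theorem 4] are those with $m_v=0$, and case 4 is $m_v=-1$. Cases 5 and 6 are those with $m_v>0$, according as some $g\in C(v)$ has $d(g)\ge2$ or none does.

*Proof.* Since $m$ is a VMPR, $\tilde x_v$ is either $m_v$ or `NONE`.

Suppose that a VMPR $y$ has $y_v\prec m_v$. Every $g\in C(v)$ then has $y_g\preceq y_v\prec m_g$, so $d(g)=1$ by Proposition 1. Moreover $m_v\neq0$, and $d(v)=1$ excludes $m_v=-1$.

Conversely, suppose that the condition holds. The path $C(v)$ contains neither a leaf nor the root. The node just above it has $m$-value $\prec m_v$, which must be $0$. Resetting $m$ to $0$ on $C(v)$ therefore gives a valid reconstruction in which every summand of (4) vanishes. This is a VMPR that differs from $m$ at $v$. □

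Let $R$ be the set of nodes at which $\tilde x$ is neither `NONE` nor $-1$. It contains the root. For $v\in R\setminus\{\rho\}$, let $\mathrm{gpa}(v)$ be the nearest proper ancestor of $v$ in $R$.

**Theorem 4** (Factorization; [5, Theorem 5]). *In the model (2) on $\Sigma=\mathbb Z_{\ge0}$ with root state $0$, and for any branch lengths $l$,*
$$p_l(\tilde Z_R=\tilde x_R)=\prod_{v\in R\setminus\{\rho\},\ u=\mathrm{gpa}(v)}P_{l_{uv}}(\tilde x_u,\tilde x_v).$$

*Proof.* We follow the pruning argument of [5]. Call a node *active* if it has a member of $R$ at or below it. An active node has $m$-value different from $-1$, because $m$ is monotone and $m=\tilde x$ on $R$. So a node $v$ with two active children has either $m_v=0$, or $m_v>0$ and $d(v)\ge2$. In both cases $v\in R$ by Theorem 3.

Now sum (2) over the states of the nodes outside $R$. The inactive nodes disappear, from the leaves upward, because each row of $P_t$ sums to $1$. Every remaining node outside $R$ has a parent and exactly one remaining child. By (1), summing over its state merges its two edges and adds their lengths. What is left is $\pi(0)=1$ times one factor for each path from $\mathrm{gpa}(v)$ to $v$. □
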